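# Fast Convergence in Population Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arieli and Young showed that better-reply learning with environmental interference comes near a Nash equilibrium in bounded time, however large the population, provided that the population game is weakly acyclic. We ask which normal form games give rise to weakly acyclic population games. We show that no algorithm can tell, even for two-player games of one fixed size. Fast convergence is itself undecidable. When it holds, neither the waiting time nor the required population size has a computable bound. We also exhibit an open set of $4\times4$ games in which, from an open set of initial states, no better-reply path approaches any Nash equilibrium.

## 1 Overview

A large population can adjust in ways that a single player cannot. Some of its members may switch to a better strategy while the rest stay behind, and those who stay behind affect the incentives of other populations. Suppose that two populations are matched to play a finite game. Does this extra freedom always open a better-reply path to equilibrium? If not, can we recognize the games in which it does?

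These questions arise from the work of Arieli and Young [2, 2011]. They call a population game *weakly acyclic* if continuous better-reply paths lead from all states to locally stable equilibria. They prove that this property yields fast convergence of a stochastic learning process. They also show that a generic normal form game has the property if it is weakly acyclic in the classical sense (Young [14, 1993]), which can be checked by searching a finite graph. Under the classical condition they later obtained explicit bounds on the waiting time (Arieli and Young [3, 2016]). It is natural to look for the exact condition, and for bounds that hold whenever it is met.

The answer to the first question is negative, and robustly so (Proposition 1). Cycling under particular dynamics has been known since Shapley [13, 1964]. Biggar and Papadimitriou [4, 2026] show that every closed cycle of pure better replies is stable under the best-reply and replicator dynamics. Hofbauer and Swinkels [11, 1996] treat a broad class of dynamics, but choose the game after the dynamic. The hypnodisk game of Hofbauer and Sandholm [10, 2011] defeats a whole class at once, but has nonlinear payoffs. In our examples a single $4\times4$ game defeats every process in which agents switch only to better strategies, even if a planner decides who switches and when.

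The answer to the second question is our main result. We construct two-player games of a fixed size, each of which is of one of two kinds. Either the game is weakly acyclic, so that the waiting time is bounded for all large populations, or there is an initial state from which the waiting time is infinite for every population size. No algorithm separates the two kinds (Theorem 1).

The closest results concern the replicator dynamic. Andrade, Frongillo and Piliouras [1, 2022] show that it can simulate a Turing machine, and Hirota [8, 2026] shows that its basin probabilities can be noncomputable. Those results concern the orbits of a specified vector field. Weak acyclicity is a property of the game alone. It refers to all initial states, and it leaves the order, speed and extent of the switches free. Accordingly, our conclusions hold for every pairwise comparison protocol.

The proof is a reduction from the emptiness problem for probabilistic automata. It borrows two general ideas. One is switching among several Lyapunov functions (Branicky [6, 1998]). The other is "weak" computation, in which a machine may err only in an unprofitable direction (see Hack [7, 1976]).

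## 2 Better Replies in Matching Games

A *matching game* has two populations $p\in\{0,1\}$ with disjoint finite strategy sets $S^0,S^1$. A state $z$ gives the share $z_i$ of each strategy in its population. Strategy $i\in S^p$ earns $u_i(z)=\sum_{k\in S^{1-p}}U_{ik}z_k$. Every affine function of the opposing distribution has this form. Let $E$ be the set of Nash equilibria. Distances and lengths are measured in the sup norm.

A switch $i\to j$ within a population is *improving* at $z$ if $u_j(z)>u_i(z)$. A *better-reply path* is a Lipschitz path such that, at almost every time,

$$\dot z_i=\sum_j z_j\varphi_{ji}[u_i-u_j]_+-\sum_j z_i\varphi_{ij}[u_j-u_i]_+$$

for some $\varphi_{ij}(t)\in[0,1]$, where $j$ ranges over the population of $i$.

**Definition 1.** The *$\epsilon$-basin* of $x\in E$ is the set of states from which all better-reply paths stay within $\epsilon$ of $x$. The game is *weakly acyclic* if, for every $\epsilon>0$ and every $z\notin E$, some better-reply path leads from $z$ to the interior of the $\epsilon$-basin of an equilibrium.

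No better-reply path leaves an equilibrium, so the condition is imposed only for $z\notin E$. This is how it is used in the proofs of Proposition 1 and Theorem 1 of [2].

In the learning process of [2] each population has $N$ agents. An $i$-player switches to $j$ at rate $\omega_{ij}(t)\rho_{ij}(u_i,u_j)$. The *protocol* $\rho_{ij}\ge0$ is Lipschitz, and is positive exactly when $u_j>u_i$. The interference terms $\omega_{ij}$ are Poisson random walks in $[0,1]$ with rate $A$ and step $1/\sqrt A$.

The process exhibits *fast convergence with precision $\epsilon$* if there is a window length $\Lambda$ with the following property. For all large $N$, all initial states and all $t$, with probability greater than $1-\epsilon$ the process is within $\epsilon$ of $E$ for more than a fraction $1-\epsilon$ of $[t,t+\Lambda]$. Theorem 1 of [2] states that in a weakly acyclic game this holds for every protocol and every $\epsilon>0$, once $A$ is sufficiently large.

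We shall use one wider and one narrower class of motions.

**Definition 2.** An *improving path* is a Lipschitz path whose velocity is, at almost every time, a nonnegative combination of vectors $\mathbf 1_j-\mathbf 1_i$ with $i\to j$ improving. A *transfer* moves a fraction in $(0,1]$ of the $i$-players to $j$, where $i\to j$ is improving.

Better-reply paths are improving. A population's payoffs do not change while it alone moves. Hence every realization of the finite population process, interpolated linearly, is also an improving path.

**Lemma 1.** *Suppose that from every $z\notin E$ a finite sequence of transfers leads to a strict pure equilibrium. Then the game is weakly acyclic.*

All lemmas are proved in the Appendix.

## 3 Ring Games

**Definition 3.** A *ring game* is a matching game whose strategies include *clock strategies* $s\in\mathbb Z_{2n}$, $n\ge4$, with $s$ in population $s \bmod 2$. Against the pure strategy $s$, the unique best reply is $s+1$ and the unique second best is $s-1$.

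At the *ring profile* $\{s,s+1\}$ the only profitable deviation is $s\to s+2$. Thus a ring game is never weakly acyclic in the classical sense.

Say that $s$ *leads* at $z$ if $s-1$ and $s+1$ earn strictly more than all other strategies of their population.

**Lemma 2.** *If some clock strategy leads at $z$, then transfers take $z$ to a ring profile. In particular $z\notin E$.*

A population that goes round the ring can leave agents behind, and these can accumulate. To control them we use *gauges*. These are affine functions $e_s$ of the population opposite to $s$ such that

$$u_{s+2}-u_s=\alpha_se_s-\beta_se_{s+2},\qquad \alpha_s,\beta_s>0. \tag{1}$$

Fix an integer $K\ge2$, put $h=2/(3K)$, and fix weights $0=w_{s,0}\le\dots\le w_{s,K}=1$. For $0\le r\le K$, the *mode* $(s,r)$ has gauge $e_{s,r}=(1-w_{s,r})e_s+w_{s,r}e_{s+2}$. The mode *holds* at $z$ if $e_{s,r}(z)\le0$ and

$$z_s\ge 1-r/K-h,\qquad z_{s+2}\ge r/K-h. \tag{2}$$

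The modes $(s,0)$ and $(s-2,K)$ coincide, and are called the *pure mode* $s$. The other modes are *mixed*. A *configuration* consists of a mode $(s,r)$ and the pure mode $s+1$. It holds if both modes hold.

**Lemma 3.** *Suppose that a ring game satisfies (1) and the following conditions.*

*(A) If $e_s\le0$ then $z_{s-1}+z_{s+1}>1-\frac1{4K}$. If $0<r<K$ and $e_{s,r}\le0$ then $z_{s+1}>1-\frac1{4K}$.*

*(B) In a neighbourhood of the set where a configuration holds, each of its pure modes leads, and no improving switch increases either of its gauges.*

*Let an improving path start where a configuration holds with strict inequalities in (2). Then time is divided into consecutive closed intervals, on each of which one configuration holds throughout. Each change replaces a mode $(s,r)$ by $(s,r\pm1)$ and keeps the pure mode $s+1$. Between successive changes some coordinate falls by at least $1/(12K)$.*

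**Proposition 1.** *There is a nonempty open set of $4\times4$ games, each of which has a nonempty open set of states from which all improving paths stay bounded away from $E$.*

*Proof.* Let the strategies be $\mathbb Z_8$, and put

$$(b_0,\dots,b_7)=(9,6,4,6,9,6,4,6),\qquad l_s=b_sz_{s+3}+b_{s-3}z_{s-3}.$$

Let $\Gamma_0$ be the common interest game $u_s=-l_s$. With $(\nu_0,\dots,\nu_7)=(2,-3,-3,2,2,-3,-3,2)$ we have $\sum\nu_sl_s=0$ over each population. Hence for small $\gamma>0$ there is a game $\Gamma_\gamma$ near $\Gamma_0$ with

$$u_{s+2}-u_s=(1+\gamma\nu_s)l_s-l_{s+2}.$$

In each population the product of the four factors $1+\gamma\nu_s$ is $\chi=(1+2\gamma)^2(1-3\gamma)^2<1$.

*Gauges for nearby games.* In any game we can write

$$u_{s+2}-u_s=\delta_s-P_sz_{s-1}+Q_sz_{s+3}+R_sz_{s-3}.$$

The functions $e_s=b_s(z_{s+3}+x_sz_{s-3})-L_s$ satisfy (1) if

$$\alpha_s=\frac{Q_s}{b_s},\quad \beta_s=\frac{P_s}{b_{s+2}x_{s+2}},\quad x_{s+2}=\frac{P_s}{Q_sx_s-R_s},\quad \beta_sL_{s+2}=\alpha_sL_s+\delta_s.$$

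At $\Gamma_\gamma$ a solution is $x_s=b_{s-3}/b_s$, $\beta_s=1$, $L_s=0$. There $dx_{s+2}/dx_s=-\alpha_sx_{s+2}b_s/b_{s+2}$. Since $\prod x_s=1$ in each population, the fourfold composition has derivative $\chi\ne1$.

By the implicit function theorem the $x_s$ continue to all games near $\Gamma_\gamma$. Since $\prod\alpha_s/\beta_s<1$, the last equation then determines the $L_s$ continuously, and they are positive when all $\delta_s>0$. Our open set consists of the games near $\Gamma_\gamma$ with all $\delta_s>0$. These are ring games.

*Choice of weights.* In $\Gamma_0$, the losses of $s+1,\ s-1,\ s+3,\ s-3$ against $(1-w)\mathbf 1_s+w\mathbf 1_{s+2}$ are

$$0,\qquad wb_{s-1},\qquad (1-w)b_s,\qquad (1-w)b_{s-3}+wb_{s+2}.$$

These are also the coefficients of $(1-w)l_s+wl_{s+2}$. At $w=0$ and $w=1$ only the two zero losses are tied. In $(0,1)$ there are finitely many ties, all transversal. None is a triple tie, since that would require $b_sb_{s-1}=72$.

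Choose $K$ so large that:

- each interval $I_r=\{w:|w-r/K|\le\frac3{4K}\}$, $0<r<K$, contains at most one tie;
- the strict rankings against $s$ in $\Gamma_0$ persist whenever $z_s\ge1-1/K$.

If $I_r$ contains no tie, put $w_{s,r}=r/K$. Otherwise let $w_{s,r}$ be the point near the tie at which the same two coefficients of $(1-w)e_s+we_{s+2}$ agree.

Now take $\gamma$ small, and then take the game close to $\Gamma_\gamma$. The payoffs are then as close as we wish to those of $\Gamma_0$, and $e_s$ is as close as we wish to $l_s$. So the weights are nondecreasing and (A) holds.

Consider a configuration with a mixed mode $(s,r)$. Where it holds, the population of $s$ is close to $(1-w)\mathbf 1_s+w\mathbf 1_{s+2}$ for some $w\in I_r$, because $e_{s+1}\le0$. Of two opposing strategies that are not tied in $I_r$, the better one has the smaller coefficient in $e_{s,r}$. The tied pair has equal coefficients. In a pure mode $s$, strategy $s$ leads, $s-1$ and $s+1$ share the smallest coefficient, and the better of the other two has the smaller coefficient. This proves (B).

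Since $L_s>0$, Lemma 3 applies to all initial states near a ring profile. The set of states where some configuration holds is compact, and by Lemma 2 it is disjoint from $E$. $\square$

## 4 Undecidability

An *automaton* of dimension $d$ is a rational tuple $I=(M_1,M_2,q,\pi,\theta)$. Here $M_1,M_2$ are row-stochastic $d\times d$ matrices, $q\in[0,1]^d$, $\pi$ is a probability vector, and $\theta\in[0,1]$. A word $a_1\dots a_k$ in the letters $1,2$ is *accepted* if

$$\pi\cdot M_{a_k}\cdots M_{a_1}q>\theta.$$

There is a fixed $d$ for which no algorithm decides whether a given automaton accepts some word. Blondel and Canterini [5, 2003] prove this with $d=46$, and Hirvensalo [9, 2007] with $d=25$. See Rote [12, 2024] for proofs and history. Fix such a $d$.

**Theorem 1.** *There are fixed strategy sets, a pure profile $z^0$, and an affine map $I\mapsto\Gamma(I)$ with rational coefficients, from automata to ring games on these sets, with the following properties.*

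*(i) If $I$ accepts some word, then $\Gamma(I)$ is weakly acyclic.*

*(ii) If an improving path of length $\mathcal L$ leads from $z^0$ to within $1/10$ of a Nash equilibrium of $\Gamma(I)$, then $I$ accepts a word with at most $24\mathcal L$ letters.*

If $I$ accepts no word, then by (ii) the process started at $z^0$ never comes within $1/10$ of $E$. This holds for every population size, every protocol and every realization of the environment. Together with (i) and Theorem 1 of [2], it gives the following.

**Corollary 1.** *For two-player games of one fixed size with rational payoffs, it is undecidable whether the population game is weakly acyclic. For every protocol, it is undecidable whether the process exhibits fast convergence with precision $1/10$ for all large $A$.*

**Corollary 2.** *Fix a protocol and a computable function $f$ from games of this size to the positive integers.*

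*(a) There is a weakly acyclic game $\Gamma$ in which the process started at $z^0$ never comes within $1/10$ of $E$ if $N\le f(\Gamma)$.*

*(b) There is a weakly acyclic game $\Gamma$ in which the expected time to come within $1/10$ of $E$ from $z^0$ exceeds $f(\Gamma)$ for all $N$ and $A$.*

*Proof.* The set $E$ is a computable finite union of rational polytopes. If (a) failed, we could therefore decide whether $I$ accepts a word by searching the finite state spaces with $N\le f(\Gamma(I))$.

For (b), let the shortest accepted word have $k$ letters. By (ii), at least $Nk/24$ individual switches are needed. The payoffs of the games $\Gamma(I)$ are uniformly bounded, so switches occur at total rate at most $CN$, with $C$ independent of $I$. The expected time is thus at least $k/(24C)$. If (b) failed, it would suffice to test the words with at most $24Cf(\Gamma(I))$ letters. $\square$

**Remark 1.** The games in (i) are not weakly acyclic in the classical sense. Thus a large population can reach equilibrium in bounded time where a pair of players would cycle forever.

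**Remark 2.** Unlike the games of Proposition 1, the games $\Gamma(I)$ are large and have specially related payoffs. Theorem 1 makes no claim about typical games.

## 5 Informal Sketch of the Proof

Almost all agents travel round a ring, which serves as a clock. A small remainder plays dominated *memory* strategies. These are normally ranked in a fixed order, so the mass on the $i$ worst of them can only fall. We use these cumulative masses as registers.

A clock position can allow one register to rise, if the other population's registers pass a linear test. It can also force a register to be small, by including it in a gauge. One final test makes an *exit* strategy attractive, and the two exits form a strict equilibrium.

An improving path may lose register mass at any time, and may even turn the clock backward. We therefore need a program for which such behaviour never helps.

**Definition 4.** A *program* has two sides $p\in\{0,1\}$. Side $p$ has real registers $v_1,\dots,v_{D_p}$, the last of which is its *reservoir*. The program is a cyclic list of instructions, which involve only the other registers:

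- $\mathrm{cap}(v,b)$, where $b\in\{0,1\}$;
- $\mathrm{raise}(v,f)$, exactly one for each $v$, where the *test* $f$ is an affine function of the registers on the other side;
- a single $\mathrm{exit}(f)$, where $f$ is an affine function of the registers on side 1.

Put $\mu=3\max_pD_p+1$ and $\zeta=1/(6\mu)$.

An *orderly run* starts with the reservoirs at $0$ and the other registers at $v_i=-3i$. It executes the instructions in cyclic order, under the following rules.

- Before an instruction it may lower non-reservoir registers to values in $[-1,1]$.
- At $\mathrm{raise}(v_i,f)$ it may raise $v_i$ to any value in $[-1,1]$, provided that $f>0$ and $v_{i+1}\ge-1$.
- At $\mathrm{cap}(v,b)$ it must have $v\le b-\zeta$.

It *succeeds* if it reaches $\mathrm{exit}(f)$ with $f\ge1/2$.

A *loose run* is a continuous evolution of the non-reservoir registers from negative initial values, together with finitely many disjoint closed *periods*. One instruction is *active* in each period, under the following rules.

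- Consecutive periods carry equal or cyclically adjacent instructions.
- While $\mathrm{cap}(v,b)$ is active, $v\le b$.
- Call $v$ *open* when $\mathrm{raise}(v,f)$ is active and $f>0$. On any time interval in which it is never open, $v$ is nonincreasing.

It *succeeds* if at some moment $\mathrm{exit}(f)$ is active and $f>0$.

**Lemma 4.** *There is a program in which only the tests depend on $I$, affinely and with rational coefficients, and whose exit test is negative when all registers are negative, such that:*

*(i) if $I$ accepts a word, some orderly run succeeds;*

*(ii) if a loose run succeeds in its $m$th period, $I$ accepts a word with fewer than $m$ letters.*

We shall build a game in which every orderly run can be carried out by transfers, and every improving path from $z^0$ is a loose run until the exit test is passed.

## 6 Proof of the Main Theorem

Take the program of Lemma 4, and let it have $J$ instructions. The construction uses a small rational $\eta>0$, which is chosen last. Constants in $O(\cdot)$ depend only on $d$, so one $\eta$ serves for all $I$.

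**The clock.** Assign the $k$th instruction to the clock strategy $4k+2+p$, where $1-p$ is the side on which it acts. The exit instruction counts as acting on side 0. Assigned strategies are at least three apart. Call $4J+4$ and $4J+5$ the *balancing* strategies.

Put $\gamma=1/20$. Let $\sigma_s=1$ for $s\equiv0,1\pmod4$ and $\sigma_s=-1$ otherwise. Define $\ell_0=\ell_1=1600\mu$ and

$$\ell_{s+2}=\begin{cases}24\mu^2\ell_s,& s\le4J+3,\\ (1+\gamma\sigma_s)\ell_s+2\mu,& s>4J+3.\end{cases}$$

Along $s\equiv0,1\pmod 4$ this sequence tends to $2\mu(2-\gamma)/\gamma^2=1560\mu$. Fix an even $n\ge2J+6$ with $\ell_{2n},\ell_{2n+1}\le1600\mu$. Keep $\ell_0,\dots,\ell_{2n-1}$ and read indices modulo $2n$. Then

$$\ell_{s+2}\ge(1+\gamma\sigma_s)\ell_s+2\mu\qquad\text{for all }s\in\mathbb Z_{2n}. \tag{3}$$

**The gauges.** Give population $p$ memory strategies $\mathsf m_1,\dots,\mathsf m_D$, where $D=D_p$. Define its registers by

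$$c_i=z_{\mathsf m_1}+\dots+z_{\mathsf m_i},\qquad v_i=c_i/\eta-3i.$$

In the next formulas $s$ ranges over the clock strategies of population $p$, while $c_i$ and $D$ refer to the opposing population. Put

$$\lambda_p=\frac{-\eta\gamma\sum\sigma_s\ell_s}{n-2-\eta\sum\ell_s},\qquad \alpha_s=1+\gamma\sigma_s-\lambda_p,\qquad\beta_s=1.$$

Summing (3) shows that $0<\lambda_p=O(\eta)$. Hence

$$\delta_s:=\eta(\ell_{s+2}-\alpha_s\ell_s)\ge2\eta\mu.$$

Define

$$e_s=W_s+\kappa_s-\eta\ell_s,\qquad W_s=1-z_{s-1}-z_{s+1}.$$

Here $\kappa_s=\ell_sc_i/(3i+b)$ if $s$ carries $\mathrm{cap}(v_i,b)$. At the balancing strategy,

$$\kappa_s=\frac{2\lambda_pc_D+(\gamma+\lambda_p)\sum_t\kappa_t}{\gamma-\lambda_p},$$

where $t$ ranges over the strategies of population $p$ that carry caps. At all other strategies $\kappa_s=0$.

**The payoffs.** We have $\sum\sigma_sW_s=0$ and $\sum W_s=n-2+2c_D$. Caps have $\sigma_s=-1$ and the balancing strategy has $\sigma_s=1$, so $\sum(\alpha_s-1)\kappa_s=2\lambda_pc_D$. The choice of $\lambda_p$ now gives

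$$\sum(\alpha_s-1)e_s=0.$$

Thus the equations (1) are consistent around the ring. We use them to define the clock payoffs, starting from $u_p=z_{p-1}+z_{p+1}+\gamma(z_{p-1}-\frac12)$ for $p=0,1$.

For a raise or exit instruction with test $f$, carried by $s$, put

$$g=\eta f(v)-\sum_{t\ne s}z_t,$$

where $t$ ranges over the clock strategies in the population of $s$. Write $g_i$ for the function that belongs to $v_i$, and $g_*$ for that of the exit instruction. These functions are bounded uniformly in $I$ and $\eta\le1$. The memory strategies of population $p$ earn

$$u_{\mathsf m_i}=-1+\xi\sum_{k=i}^{D-1}g_k\quad(i<D),\qquad u_{\mathsf m_D}=-1+\tfrac{11}{10}z_{1-p}.$$

Here $z_{1-p}$ is the share of clock strategy $1-p$. The constant $\xi>0$ is rational, and so small that $-\frac32\le u_{\mathsf m_i}\le-\frac12$ for $i<D$. Call the game defined so far $\Gamma^-$.

Finally, add an exit strategy $*_p$ to each population. Against the states of $\Gamma^-$ let

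$$u_{*_1}=-2-\sum_kkz_k,\qquad u_{*_0}=-2-\sum_kkz_k+\frac{8n}{\eta}g_*,$$

where $k\in\{0,\dots,2n-1\}$ ranges over the opposing clock strategies. Against the opposing exit, an exit earns $1$, clock strategies earn $0$, and memory strategies earn $-1$. This is $\Gamma(I)$. Its payoffs are affine in $I$, and $\{*_0,*_1\}$ is a strict equilibrium. Let $z^0=\{0,1\}$.

**First properties.** Call a state of $\Gamma^-$ *light* if each population has memory mass at most $2\eta\max\ell_s$. At light states, induction on (1) gives

$$u_s=z_{s-1}+z_{s+1}+\gamma\sigma_s(z_{s-1}-\tfrac12)+O(\eta), \tag{4}$$

and therefore

$$|u_s-z_{s-1}-z_{s+1}|<\tfrac1{20}. \tag{5}$$

By linearity, (5) also holds in $\Gamma(I)$ whenever the opposing population has no memory mass.

Memory strategies earn at most $1/10$, and exits earn at most $-2$ against clock strategies. Hence

$$s\text{ leads if }z_s\ge\tfrac{11}{20}\text{ and its population has no memory mass.} \tag{6}$$

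Against the pure strategy $s$ we have $u_{s+1}-u_{s-1}=\delta_{s-1}>0$. So $\Gamma^-$ and $\Gamma(I)$ are ring games. The memory strategies of population $p$ are strictly dominated by clock strategy $p$. By (6) and Lemma 2,

$$\text{every equilibrium has }z_s<\tfrac{11}{20}\text{ for all clock strategies }s. \tag{7}$$

We claim that the following hold at every light state of $\Gamma^-$.

(a) If the function $g$ carried by $s$ is positive, then its test is positive and $z_s>6/7$.

(b) For $i<D$, an improving switch can increase $c_i$ only if $g_i>0$.

(c) An improving switch in population $p$ can increase $c_D$ only if $z_{1-p}>6/7$.

Indeed $\eta f(v)=O(\eta)$, so $g>0$ forces $f>0$ and $z_s=1-O(\eta)$. This proves (a). It also shows that if one $g_k$ is positive, then it is $O(\eta)$ and all the others on its side are below $-1/2$.

Thus $g_i\le0$ implies $g_j+\dots+g_{k-1}\le0$, and hence $u_{\mathsf m_j}\le u_{\mathsf m_k}$, whenever $j\le i<k\le D$. Clock strategies earn more than $-1/20$, so they beat every $\mathsf m_j$ with $j<D$. This proves (b). For (c), note that $u_{\mathsf m_D}>-1/20$ requires $z_{1-p}>19/22$.

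**Proof of (ii).** We apply Lemma 3 to $\Gamma^-$ with $K=2$ and $w_{s,1}=1/2$. Condition (A) holds because $\kappa_s\ge0$ and $1-z_{s+1}\le W_s+W_{s+2}$.

Memory mass is counted in every $W_s$. So all states near the set where a configuration holds are light. We check (B) there.

In a pure mode $s$ we have $z_s\ge2/3$. By (5), $s$ leads, so no improving switch increases $W_s$.

In a mixed mode $(s,1)$ we have $z_s,z_{s+2}\ge1/6$. Also $z_s+z_{s+2}=1-O(\eta)$, because $e_{s+1}\le0$. By (5), $s+1$ earns more than $0.9$, the strategies $s-1$ and $s+3$ earn between $0.11$ and $0.89$, and all others earn at most $0.1$. These three groups have coefficients $0$, $1$ and $2$ in $W_s+W_{s+2}$. So no improving switch increases this sum.

It remains to consider the terms $\kappa$. By (a)–(c), a register can increase only if $z_t>6/7$ for an opposing clock strategy $t$ that carries a raise instruction or equals $0$ or $1$. The mode of that population is then the pure mode $t$, and $\kappa_t=0$. This proves (B).

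Now let an improving path of $\Gamma(I)$ lead from $z^0$ to within $1/10$ of $E$. Initially each exit is strictly the worst strategy of its population. As long as this remains so, the exits are unused and the path is an improving path of $\Gamma^-$. By Lemma 3 some $z_s$ is at least $2/3$, so by (7) the distance to $E$ exceeds $1/10$.

There is therefore a first time $t^*$ at which an exit is not strictly worst. The other strategies earn at least $-3/2$, so $g_*>0$ at $t^*$.

On $[0,t^*]$, call an instruction active when its clock strategy is a pure mode. The set of pure modes alternates between an adjacent pair and a singleton, gaining or losing one element at each change. Hence the periods are disjoint, and consecutive periods carry equal or adjacent instructions. While $\mathrm{cap}(v_i,b)$ is active, $e_s\le0$ gives $\kappa_s\le\eta\ell_s$, that is, $v_i\le b$. By (a) and (b), a register increases only when it is open.

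We thus have a loose run, and by (a) it succeeds at $t^*$. If it has $m$ periods, the configuration has changed at least $m$ times, so $\mathcal L\ge(m-1)/24$. Lemma 4(ii) completes the proof of (ii).

**Proof of (i).** We first show how to advance the clock. If $z_{s+1}\ge1-\eta\mu$ and the exits are unused, then (1) gives

$$u_{s+2}-u_s\ge\delta_s-\eta\mu-\kappa_{s+2}. \tag{8}$$

This is positive if $\kappa_{s+2}=0$. There are two other cases.

- If $s+2$ carries $\mathrm{cap}(v_i,b)$ and $v_i\le b-\zeta$, then $\kappa_{s+2}\le\eta\ell_{s+2}(1-\zeta/\mu)=\eta(\ell_{s+2}-4\ell_s)$.
- If $s+2$ is balancing, then all $c_i\le\eta\mu$, and the $\ell_t$ of the caps sum to at most $2\ell_s$. So for small $\eta$ we have $\kappa_{s+2}\le\eta\mu\ell_s\le\eta(\ell_{s+2}-4\ell_s)$.

In both cases (8) is at least $\eta(2\ell_s-\mu)>0$.

From any ring profile, go round the ring to $\{-3,-2\}$. Then make the following transfers.

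1. Move all but a mass $3\eta D_1$ from $-3$ to $-1$.
2. Move all but a mass $3\eta D_0$ from $-2$ to $0$.
3. Move the remainder at $-3$ to $\mathsf m_{D_1}$.
4. Move everyone at $-1$ to $1$.
5. Move the remainder at $-2$ to $\mathsf m_{D_0}$.

Steps 1, 2 and 4 are improving by (8). In steps 3 and 5 the new payoff is $1/10-O(\eta)$, while by (5) the old one is less than $1/20+O(\eta)$. The registers now have the initial values of an orderly run.

Follow a successful orderly run, moving the whole clock mass of a population at each step. Just before an instruction, neither occupied clock strategy carries one, so all $g_i<0$. Then $\mathsf m_i\to\mathsf m_{i+1}$ is improving, and it lowers $v_i$ alone.

At $\mathrm{raise}(v_i,f)$ we have $g_i=\eta f$. If $f>0$, then $\mathsf m_{i+1}\to\mathsf m_i$ is improving, and it raises $v_i$ alone. The rules of an orderly run keep $0\le c_1\le\dots\le c_D=3\eta D$, so the required mass is available. By (8) the clock can always advance.

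At the successful exit instruction $g_*\ge\eta/2$. Then $*_0$ earns more than $2$ and is the unique best reply. Transfer population 0 to $*_0$, and then population 1 to $*_1$.

Thus transfers lead from every ring profile to a strict equilibrium. Part (i) now follows from Lemma 1 and the next lemma. $\square$

**Lemma 5.** *In $\Gamma(I)$, transfers lead from every $z\notin E$ to a ring profile or to $\{*_0,*_1\}$.*

## Appendix

**Proof of Lemma 1.** Near a strict equilibrium its strategies are the unique best replies, so their shares cannot fall. The equilibrium is therefore interior to each of its $\epsilon$-basins.

A transfer of a fraction less than one is realized by a better-reply path in finite time, because the payoff difference stays constant. In the given sequence, replace every fraction equal to one by a slightly smaller number. By continuity all the transfers remain improving, and the endpoint is as close to the equilibrium as we wish. $\square$

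**Proof of Lemma 2.** If $s$ leads, transfer the opposing population onto $\{s-1,s+1\}$. Now $s$ beats every strategy outside $\{s,s+2\}$, so we can transfer its population onto $\{s,s+2\}$. Then $s+1$ beats $s-1$, and after that transfer $s+2$ beats $s$. We arrive at $\{s+1,s+2\}$. This is not an equilibrium, and transfers cannot alter an equilibrium, so $z\notin E$. $\square$

**Proof of Lemma 3.** By (B) the two gauges do not increase. So the configuration continues to hold up to the first time $t$ at which an inequality (2) becomes an equality.

Write the configuration as $(s,r)$ together with $s+1$, in such a way that this inequality belongs to $(s,r)$. If one mode is mixed, this is possible because (A) keeps the inequality of the pure mode slack. If both modes are pure, either can be written first.

Suppose that $z_s=1-r/K-h$, so that $r<K$. Then $z_s$ was falling at times arbitrarily close to $t$. Since $s+1$ leads, only $s+2$ can beat $s$. Hence $u_{s+2}\ge u_s$ at time $t$, that is, $\alpha_se_s\ge\beta_se_{s+2}$.

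If $e_{s+2}$ were positive, $e_s$ would be positive too, contradicting $e_{s,r}\le0$. So $e_{s+2}\le0$. Since $e_{s,r+1}$ is a convex combination of $e_{s,r}$ and $e_{s+2}$, it is nonpositive.

Replace $(s,r)$ by $(s,r+1)$. Its first inequality has slack $1/K$. By (A) applied to $e_{s+1}$, we have $z_{s+2}>r/K+h-\frac1{4K}$. So its second inequality has slack greater than $2h-\frac1K-\frac1{4K}=\frac1{12K}$. At least one of $(s,r)$ and $(s,r+1)$ is mixed, so by (A) the pure mode $s+1$ has slack greater than $h-\frac1{4K}$.

The case $z_{s+2}=r/K-h$ is symmetric. There $u_s\ge u_{s+2}$, hence $e_s\le0$, and we pass to $(s,r-1)$.

After every change all inequalities (2) have slack at least $1/(12K)$. Since the path is Lipschitz, the changes cannot accumulate. $\square$

**Proof of Lemma 4.** There are two *banks* $j\in\{0,1\}$. Bank $j$ has a vector $X^j$ of $d$ registers and *flags* $T^j_{a,k}$, $G^j_a$, $V^j$, where $a\in\{0,1,2\}$ and $1\le k\le d$. Bank 0 has one further flag $H$. The sides and tests are as follows.

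| Register | Side | Test |
|---|---|---|
| $X^j_k$ | 0 | $1$ |
| $T^j_{0,k}$ | 1 | $q_k-X^j_k$ |
| $T^j_{a,k}$, $a=1,2$ | 1 | $(M_aX^{1-j})_k-X^j_k$ |
| $G^j_0$ | 0 | $\sum_kT^j_{0,k}-(d-1)$ |
| $G^j_a$, $a=1,2$ | 0 | $V^{1-j}+\sum_kT^j_{a,k}-d$ |
| $V^j$ | 1 | $3\mu G^j_0+G^j_1+G^j_2$ |
| $H$ | 1 | $\pi\cdot X^1-\theta$ |

The instructions are grouped into blocks.

- $\mathrm{Reset}_j$ applies $\mathrm{cap}(F,0)$ to each flag $F$ of bank $j$.
- $\mathrm{Write}_j$ consists of the raise instructions for $X^j$.
- $\mathrm{Check}_j$ takes the flags of bank $j$ in the order of the table. To each it applies $\mathrm{cap}(F,1)$, the raise instruction of $F$, and $\mathrm{cap}(F,1)$. In addition, $\mathrm{Check}_0$ ends with $\mathrm{exit}(V^1+H-1)$.

The program is

$$\mathrm{Reset}_0,\ \mathrm{Write}_0,\ \mathrm{Reset}_0,\ \mathrm{Check}_0,\ \mathrm{Reset}_1,\ \mathrm{Write}_1,\ \mathrm{Reset}_1,\ \mathrm{Check}_1.$$

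*Part (i).* Round $r=0,1,2,\dots$ executes the four blocks of bank $r\bmod2$. Flags are always raised to $1-\zeta$. Positive flags are lowered to $-\zeta$ before they are reset. Thus all caps are respected.

We begin with three preliminary rounds.

- In round 0, set every coordinate of $X^0$ to $-1/4$. Raise the $T^0_{0,k}$, then $G^0_0$ and $V^0$.
- In round 1, set every coordinate of $X^1$ to $-1/2$. Raise all flags of bank 1.
- In round 2, set every coordinate of $X^0$ to $-3/4$. Raise all flags of bank 0 except $H$.

The $T$-tests are passed because $q\ge0$ and the matrices are row-stochastic. The $G$-tests are passed because $(d+1)\zeta<1$. The $V$-tests are passed because $3\mu(1-\zeta)>2\mu$ and no register is below $-\mu$.

On each side, number the registers downward from the reservoir in the order in which they are first raised, with $H$ last. This numbering does not depend on $I$. It ensures that $v_{i+1}\ge-1$ whenever $v_i$ is raised.

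Let $a_1\dots a_k$ be accepted, and put $a_0=0$. For $0\le t\le k$ define

$$y_t=M_{a_t}\cdots M_{a_1}q-(t+1)\tau(1,\dots,1).$$

Choose $\tau>0$ so small that $y_t\in[-1,1]^d$ and $\pi\cdot y_k>\theta$. Then $y_0<q$, and $y_t<M_{a_t}y_{t-1}$ for $t\ge1$, in every coordinate.

Choose $r_0\in\{3,4\}$ with $r_0+k$ odd. If $r_0=4$, raise nothing in round 3. In round $r_0+t$, write $y_t$, raise the $T$- and $G$-flags with index $a_t$, and raise $V^j$. For $t\ge1$ the $V$-test has the value $1-2\zeta-3\mu\zeta>0$. In round $r_0+k+1$, raise $H$. The exit test then equals $1-2\zeta\ge1/2$.

*Part (ii).* Every loose run has the following three properties.

(F1) A flag is at most $1$ whenever an instruction other than its own raise is active. This is because that raise is flanked by caps.

(F2) All flags of bank $j$ are nonpositive while $\mathrm{Write}_j$ is active. They can rise only in $\mathrm{Check}_j$, and both routes from there to $\mathrm{Write}_j$ traverse a whole block $\mathrm{Reset}_j$.

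(F3) If a flag of bank $j$ is positive at time $t$, then it was open at some $t'\le t$ such that $\mathrm{Write}_j$ is not active in $[t',t]$. In particular $X^j$ is nonincreasing on $[t',t]$. To see this, choose $t'$ after the last moment at which the flag was nonpositive, and apply (F2).

Call a vector *$m$-certified* if it is coordinatewise at most $M_{a_k}\cdots M_{a_1}q$ for some word with $0\le k\le m$. We show by induction on $m$ that if $G^j_a$ or $V^j$ is open at a time $t$ in period $m$, then $X^j(t)$ is $m$-certified.

If $V^j$ is open, some $G^j_a$ is positive. The claim follows from (F3) and the induction hypothesis.

If $G^j_0$ is open, all $T^j_{0,k}$ are positive by (F1). Then (F3) gives $X^j(t)\le q$.

Suppose that $G^j_a$ is open with $a\ne0$. By (F1), $V^{1-j}$ and all $T^j_{a,k}$ are positive. Let $t_k$ be the time that (F3) provides for $T^j_{a,k}$, and let $t'=\min t_k$.

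The run is in $\mathrm{Check}_j$ at $t'$ and at $t$, and it avoids $\mathrm{Write}_j$ in between. It also avoids $\mathrm{Write}_{1-j}$ and $\mathrm{Check}_{1-j}$. Otherwise, after its last visit to these blocks it would return through a whole block $\mathrm{Reset}_{1-j}$, and $V^{1-j}(t)$ would be nonpositive.

Hence $X^{1-j}$ and $V^{1-j}$ are nonincreasing on $[t',t]$, and $V^{1-j}(t')>0$. By (F3) and the induction hypothesis, $X^{1-j}(t')$ is $(m-1)$-certified. For every $k$,

$$X^j_k(t)\le X^j_k(t_k)<(M_aX^{1-j}(t_k))_k\le(M_aX^{1-j}(t'))_k.$$

Since $M_a$ is nonnegative, $X^j(t)$ is $m$-certified. This completes the induction.

If the run succeeds in period $m$, then $V^1$ and $H$ are positive by (F1). Repeat the last argument with $j=0$ and with $H$ in place of the $T$-flags. It gives a time $t'$ at which $\pi\cdot X^1(t')>\theta$ and $X^1(t')$ is $(m-1)$-certified. The certifying word is accepted. $\square$

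**Proof of Lemma 5.** Call two opposing strategies *linked* if they are adjacent clock strategies, or if both are exits. We need three facts. For the first two, suppose that one population has no memory mass and has clock mass $C>0$. By (4) and linearity, the opposing clock strategies earn

$$u_k=z_{k-1}+z_{k+1}+\gamma\sigma_k(z_{k-1}-C/2)+O(\eta C).$$

*Fact 1. These payoffs are not all equal.* Indeed $\sum\sigma_k=0$, whereas $\sum\sigma_ku_k=\gamma C(1-n/2)+O(\eta C)\ne0$.

*Fact 2. Every best reply to this population is linked to a strategy that it uses.* Memory strategies are dominated. The exit is not a best reply unless the opposing exit is used. A clock strategy linked to no used strategy earns at most $\gamma C/2+O(\eta C)$. But some $z_s\ge C/n$, and the neighbour $k$ of $s$ with $\sigma_k=-1$ earns at least $(1-\gamma)C/n+\gamma C/2-O(\eta C)$.

*Fact 3. Let $s\ne s'$ belong to one population and $i\ne j$ to the other, none of them a memory strategy. Put $\Delta(k)=U_{sk}-U_{s'k}$. If $j$ is linked to $s$, then $\Delta(i)\ne\Delta(j)$.* There are three cases.

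- One of $s,s'$ is the exit. The exit's payoffs against distinct clock strategies are at most $-2$ and differ by at least $2$. The corresponding payoffs of a clock strategy lie in $(-\frac1{20},\frac{21}{20})$. So $\Delta$ is injective on the clock strategies, and it has the opposite sign at the opposing exit.
- $\{s,s'\}=\{t,t+2\}$. By (1), $U_{t+2,k}-U_{tk}$ equals $\delta_t-1$, $\delta_t$ and $\delta_t+\alpha_t$ at $k=t-1$, $t+1$ and $t+3$. It equals $\delta_t+\alpha_t-1$ at the other clock strategies, and $0$ at the exit. Each of the first three values occurs only once.
- $s,s'$ are any other two clock strategies. By (4), up to errors $O(\eta)$ and a common constant of size at most $\gamma$, $\Delta$ equals $1$ at $s+1$ and $1+\gamma\sigma_s$ at $s-1$, and is nonpositive at the other clock strategies. At the exit $\Delta=0$.

Suppose that the lemma fails at $z\notin E$, and consider the states that can be reached from $z$ by transfers. By Lemma 2, no clock strategy leads at any of them. None of them has a population concentrated on one clock or exit strategy. It follows that at each of them both populations use some best reply, since otherwise a population could be transferred entirely to one.

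Among the reachable states outside $E$, choose one that minimizes the number of used strategies, with memory strategies counted twice.

This state uses no memory strategy. For suppose that population $p$ uses the memory strategy $i$. Then population $1-p$ uses none, since emptying one into the dominating clock strategy would lower the count and leave the state outside $E$. By (6), all clock shares of population $1-p$ are below $11/20$. So $i$ earns less than every clock strategy of population $p$. By Fact 1 we can empty $i$ into a clock strategy that is not a best reply. This contradicts minimality.

Now let population $p$ use both a suboptimal strategy $i$ and a best reply $j$. Transfer a fraction in $(0,1)$ of the $i$-players to $j$. By avoiding finitely many fractions, we ensure that afterwards no two opposing strategies with $\Delta(i)\ne\Delta(j)$ are tied.

Next transfer all suboptimal mass of population $1-p$ to a best reply that it already uses. If this moves nobody, $j$ is still a best reply. If it moves somebody, the count falls. The new state is then an equilibrium, so again $j$ is a best reply.

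By Fact 2, $j$ is linked to a strategy $s$ used by population $1-p$. All the strategies used by that population are tied, but by Fact 3 none of the others is tied with $s$. So the population is concentrated on $s$, a contradiction. $\square$

## References

[1] Andrade, Gabriel P., Rafael Frongillo, and Georgios Piliouras, 2022, "No-regret learning in games is Turing complete," arXiv:2202.11871.

[2] Arieli, Itai, and H. Peyton Young, 2011, "Fast convergence in population games," working paper.

[3] Arieli, Itai, and H. Peyton Young, 2016, "Stochastic learning dynamics and speed of convergence in population games," *Econometrica, 84, 627-676.*

[4] Biggar, Oliver, and Christos Papadimitriou, 2026, "Computing stable limit cycles of learning in games," arXiv:2602.11315.

[5] Blondel, Vincent D., and Vincent Canterini, 2003, "Undecidable problems for probabilistic automata of fixed dimension," *Theory of Computing Systems, 36, 231-245.*

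[6] Branicky, Michael S., 1998, "Multiple Lyapunov functions and other analysis tools for switched and hybrid systems," *IEEE Transactions on Automatic Control, 43, 475-482.*

[7] Hack, Michel, 1976, "The equality problem for vector addition systems is undecidable," *Theoretical Computer Science, 2, 77-95.*

[8] Hirota, Daisuke, 2026, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944.

[9] Hirvensalo, Mika, 2007, "Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages," *SOFSEM 2007, Lecture Notes in Computer Science, 4362, 309-319.*

[10] Hofbauer, Josef, and William H. Sandholm, 2011, "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics, 6, 341-377.*

[11] Hofbauer, Josef, and Jeroen Swinkels, 1996, "A universal Shapley example," working paper.

[12] Rote, Günter, 2024, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035.

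[13] Shapley, Lloyd S., 1964, "Some topics in two-person games," in *Advances in Game Theory*, Princeton NJ: Princeton University Press, 1-28.

[14] Young, H. Peyton, 1993, "The evolution of conventions," *Econometrica, 61, 57-84.*
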